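\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\w}{\mathbf{w}}\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}\newcommand{\g}{\mathbf{g}}\newcommand{\q}{\mathbf{q}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\db}{\mathbf{d}}\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}\newcommand{\vb}{\mathbf{v}}\newcommand{\rb}{\mathbf{r}}
\newcommand{\xib}{\bm{\xi}}\newcommand{\K}{\mathcal{K}}\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}\newcommand{\Rate}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Acceleration Under Delayed and Dependent Feedback:\\ Minimax Rates Without Unbiased Gradients}
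\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex optimization by a server that receives stale and erroneous gradients, and observes neither the delays nor the errors. In place of unbiasedness we assume only cancellation: the errors of any $m$ consecutive rounds sum to a vector of norm at most $\omega(m)$. For every concave $\omega$ and every bound on the delays, we determine the minimax rate up to universal constants. Errors with bounded partial sums, for example, give the rate $T^{-4/5}$. When $\omega(m)=m^p$ with $0<p<1$, Nesterov's method misses the optimal rate by a polynomial factor. We attain it by an anytime online to batch scheme whose learner damps its own movement at every time scale. A variant that knows nothing about the smoothness, the delays or the errors loses only logarithmic factors.
\end{abstract}

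\section{Introduction}
Large learning problems are solved on many machines, and asynchronous training lets each machine report as soon as it is ready. No machine is left idle, but the server must work with gradients that were computed at outdated points.

For smooth convex objectives this costs little, since delays affect only a lower order term \citep{arjevani,stich}. \citet{aviv} showed that the server need not even see the delays. By querying at slowly moving averages of online iterates, they obtained the rate $O(LD^2(1+\mu_\tau)/T+\sigma D/\sqrt T)$ on a domain of diameter $D$, with no knowledge of the smoothness $L$, the variance $\sigma^2$ or the average delay $\mu_\tau$. They asked whether their approach can be accelerated, and suggested that it should apply in harder settings. Accelerated rates for arbitrary delays were later obtained by a different route, which reads timestamps and discards stale gradients \citep{attia}.

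These guarantees require each gradient error to have mean zero given the past. That requirement fails when \textbf{(i)} machines hold different data and report in an order set by the system, \textbf{(ii)} computation time depends on the sample, or \textbf{(iii)} gradients are rounded with error feedback or come from a dependent stream. The first two limitations are pointed out by \citet{aviv}. In such cases the errors typically still \emph{cancel over time}. Discarding gradients is then unsafe, because a discarded error may be the one that cancels an earlier error.

We therefore ask how fast a server can optimize from cancellation alone. Suppose that the errors in every window of $m$ rounds sum to a vector of norm at most $\omega(m)$, and that the unobserved delays are at most $\tau$. We prove that the minimax excess loss is, up to universal constants,
\begin{equation}\label{eq:rate}
\Rate(\tau):=\min_{n\in\{\tau+1,\dots,T\}}\left\{\frac{LD^2n^2}{T^2}+\frac{D}{\sqrt T}\int_n^{2T}\frac{\omega(m)}{m^{3/2}}\,dm\right\}.
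\end{equation}
Smoothness lets the server ignore the time scales below $n$, and every longer scale is charged separately.

\textbf{Contributions:}
\begin{itemize}
\item We establish \eqref{eq:rate} for every concave $\omega$. The algorithm is deterministic and the lower bound allows randomization. Table~\ref{tab} gives the resulting exponents.
\item We show that a new algorithm is needed. Nesterov's method, with any batch size and any step size up to $1/L$, is polynomially suboptimal even on two-dimensional quadratics.
\item For unbounded delays the same algorithm pays at most the term $LD^2\mu_\tau/T$ of \citet{aviv}. In our model this term cannot be accelerated once $\omega(1)\ge LD$.
\item We give an adaptive version whose guarantee holds on every run, with no assumption on the errors or the delays. We also determine the optimal noise term for strongly convex objectives.
\end{itemize}

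\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
$\omega(m)=m^p$ & Batching and a bias bound & Nesterov's method & Minimax rate\\
 & (upper bound) & (lower bound, Thm.~\ref{thm:nag}) & (Thm.~\ref{thm:minimax})\\\hline
$p=0$ & $T^{-2/3}$ & $T^{-4/5}$ & $T^{-4/5}$\\
$0<p<1/2$ & $T^{-(2-2p)/(3-p)}$ & $T^{-(4-4p)/(5-p)}$ & $T^{-(4-4p)/(5-2p)}$\\
$p=1/2$ & $T^{-2/5}$ & $T^{-4/9}$ & $T^{-1/2}\log T$\\
$1/2<p<1$ & $T^{-(2-2p)/(3-p)}$ & $T^{-(4-4p)/(5-p)}$ & $T^{-(1-p)}$
\end{tabular}
\caption{Rates without delays, for fixed $L,D,p$. The first column of rates applies the bound of \citet{daspremont} to batch averages.}\label{tab}
\end{table}

Technically, we combine the anytime online to batch conversion \citep{cutkosky,kavis} with a new online learner, whose regret contains a negative movement term for every dyadic time scale.

\subsection{Related Work}
Rates for arbitrary delays and unbiased noise were sharpened by \citet{cohen}, \citet{mishchenko} and \citet{attia}, who filter or downweight stale gradients. \citet{dahan} allow data-dependent delays. Their method uses timestamps, smooth sample losses and two gradients per sample, so their setting is not comparable with ours. Extrapolating the query to compensate for a delay appears in \citet{fang}, \citet{kluger} and \citet{dream}; the last of these accelerates with exact gradients under a fixed delay. We use this idea, together with the observation of \citet{defazio} that one may query anywhere between the average and the online iterate.

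Conditions on window sums of the noise go back to the asymptotic theory of \citet{kushner}. The closest nonasymptotic works are \citet{lu}, who analyze SGD under power-law bounds on averaged gradient errors, and \citet{koloskova}, who analyze gradient descent with linearly correlated noise. Neither treats acceleration or lower bounds for general algorithms. Markovian noise, where mixing gives more structure than we assume, is studied by \citet{dorfman} and \citet{beznosikov}. For errors that are only bounded in norm by $\delta$, $N$ accelerated steps give $O(LD^2/N^2+\delta D)$ \citep{daspremont,devolder}. Applied to batches of size $n$, this yields $O(LD^2n^2/T^2+D\omega(n)/n)$, the best general bound for our setting that we know how to derive from earlier work.

Several other tools are borrowed. Negative movement terms at a single scale are standard in optimistic learning \citep{rakhlin}. Step sizes driven by movement follow \citet{ene}, and restarts on shrinking domains follow \citet{ghadimi}. Our hard functions are randomly rotated, smoothed maxima of linear functions \citep{guzman,woodworth}. The dyadic decomposition and the overlapping directions in the lower bound are inspired by the Rademacher--Menshov theorem and the example showing its sharpness \citep{kashin}.

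Section~\ref{sec:setting} defines the model. Section~\ref{sec:convex} treats convex objectives, Section~\ref{sec:sc} treats strongly convex ones, and Section~\ref{sec:examples} gives examples. Full proofs are in the appendix.

\section{Problem Formulation}\label{sec:setting}
The task is to minimize a differentiable convex function $f$ over a compact convex set $\K\subset\R^d$. In round $t\in[T]$ the server posts a query $\q_t\in\K$ and receives
\[
\g_t=\nabla f(\q_{t-\tau_t})+\xib_t,\qquad \tau_t\in\{0,\dots,t-1\}.
\]
It sees only $\g_t$. An \emph{oracle} is any rule that chooses $\tau_t$ and $\xib_t$ with knowledge of $f$ and of $\q_1,\dots,\q_t$. The server finally outputs $\hat\x\in\K$, whose excess loss is $f(\hat\x)-f(\w^*)$, where $\w^*$ minimizes $f$ over $\K$.

Our assumptions are:
\begin{enumerate}
\item Smoothness. $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ on $\K$, where $L>0$.
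\item Bounded domain. The diameter of $\K$ is at most $D$.
\item Cancellation. $\|\sum_{t\in W}\xib_t\|\le\omega(|W|)$ for every interval $W\subseteq[T]$. Here $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\omega(0)=0$.
\end{enumerate}
The \emph{mean square} form of Assumption 3 only asks that $\E\|\sum_{t\in W}\xib_t\|^2\le\omega(|W|)^2$ for each fixed $W$. Unbiased noise with variance $\sigma^2$ satisfies this form with $\omega(m)=\sigma\sqrt m$.

\paragraph{Preliminaries}
\begin{definition}
\textit{Minimax excess loss.} Fix $L,D,T,\omega$ and a constraint on the delays. The minimax excess loss is $\sup_{d,\K}\inf_{\text{algorithm}}\sup_{f,\text{oracle}}\E[f(\hat\x)-f(\w^*)]$. Algorithms may be randomized, and oracles must obey the constraints for every sequence of queries.
\end{definition}

\textbf{Notations.} Norms are Euclidean, $\Pi_\K$ is the projection onto $\K$, and $A_k=k(k+1)/2$. Unless parameters are declared fixed, $O,\Omega,\Theta$ hide only universal constants. We write $\mu_\tau=\frac1T\sum_t\tau_t$ and
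\[
S(n)=\sum_{t:\,\tau_t>n}\tau_t,\qquad \I(n)=\int_n^{2T}\frac{\omega(m)}{m^{3/2}}\,dm,\qquad
\B(n)=\frac{LD^2(n^2+S(n))}{T^2}+\frac{D\,\I(n)}{\sqrt T}.
\]
The realized size of the errors at scale $m$ is
\[
\nu(m)=\Bigg(\sum_{i=1}^{\lfloor T/m\rfloor}\Bigg\|\sum_{t=(i-1)m+1}^{im}\xib_t\Bigg\|^2\Bigg)^{1/2}.
\]
Assumption 3 gives $\nu(m)\le\bar\nu(m):=\omega(m)\sqrt{T/m}$.

Since $\omega(m)$ is nondecreasing and $\omega(m)/m$ is nonincreasing, $\int_a^{2a}\omega(m)m^{-3/2}dm$ lies between $\omega(a)/(2\sqrt a)$ and $\omega(a)/\sqrt a$. Hence, for $0<n\le T$,
\begin{equation}\label{eq:dyadic}
\frac{\I(n)}3\le\sum_{j\ge0:\,2^jn\le T}\frac{\omega(2^jn)}{\sqrt{2^jn}}\le2\,\I(n),\qquad \I(n/2)\le4\,\I(n).
\end{equation}

\section{Multiscale Scheme for the General Convex Case}\label{sec:convex}
In an online to batch analysis, the errors enter through their correlation with the online iterates. Unbiasedness controls this correlation in expectation. Without it, the oracle can push the iterates in step with their own oscillation. Such errors cancel over each period, yet a momentum method amplifies them.

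The next theorem quantifies this resonance. By Nesterov's method with batch size $n$ we mean $\lfloor T/n\rfloor$ steps of the unconstrained iteration
\[
\y_k=\x_{k-1}+\tfrac{k-2}{k+1}(\x_{k-1}-\x_{k-2}),\qquad \x_k=\y_k-\eta\bar\g_k,\qquad\x_0=\x_{-1}=0,
\]
where $\bar\g_k$ is the average of $n$ answers to the query $\y_k$.

\begin{theorem}\label{thm:nag}
Let $p\in[0,1]$, $n\in[T]$ and $\eta\in(0,1]$. There are a convex $1$-smooth quadratic on $\R^2$, minimized in the unit disc, and errors satisfying Assumption 3 with $\omega(m)=m^p$ for $m\ge1$, such that Nesterov's method without delays ends with excess loss $\Omega(T^{-(4-4p)/(5-p)})$.
\end{theorem}

The proof is in Appendix~\ref{app:nag}. It suggests that we need a learner that damps oscillations of every period.

\subsection{General Scheme}
Algorithm~\ref{alg} takes $N=2^J$ steps of $n$ rounds each. For $0\le j\le J$, split $[N]$ into the ranges $W_{j,i}=\{(i-1)2^j+1,\dots,i2^j\}$, and define the \emph{anchors}
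\[
\ab_{j,i}=2^{-j}\sum_{k\in W_{j,i}}\w_k,\qquad \ab_{j,0}=\w_0 .
\]
At each level $j$, the learner is pulled toward the most recent completed anchor. With level $0$ alone it takes ordinary projected gradient steps. The algorithm stores $O(J+1)$ vectors and uses every gradient that arrives during its $nN>T/2$ rounds. Any remaining rounds repeat the last query.

\begin{algorithm}[t]
\caption{Multiscale Anytime Online to Batch}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $T$, batch size $n\in[T]$, $\x_0=\w_0\in\K$, weights $\lambda_{j,i}\ge0$ with $\lambda_{0,i}>0$
\State $J\gets\lfloor\log_2(T/n)\rfloor$, \ $N\gets2^J$
\For{$k=1$ \textbf{to} $N$}
\State $\y_k\gets\big(A_{k-1}\x_{k-1}+(2k+1)\w_{k-1}\big)/A_{k+1}$
\State post $\y_k$ for $n$ rounds, and let $\bar\g_k$ be the average of the vectors received
\State $i_j\gets\lceil k/2^j\rceil$ and $\rho_j\gets2^{-j}\lambda_{j,i_j}$ for $j=0,\dots,J$
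\State $\w_k\gets\Pi_\K\Big(\big(\sum_j\rho_j\ab_{j,i_j-1}-k\bar\g_k\big)\big/\sum_j\rho_j\Big)$
\State $\x_k\gets(A_{k-1}\x_{k-1}+k\w_k)/A_k$
\EndFor
\State \textbf{return} $\x_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions 1--3, run Algorithm~\ref{alg} with $\lambda_{j,i}=\frac{N}{nD}\bar\nu(2^jn)+20L\cdot\mathbf 1\{j=0\}$. Then, for every delay sequence,
\[
f(\x_N)-f(\w^*)\le88\,\B(n).
\]
Under the mean square form of Assumption 3, the same holds with expectations on both sides.
\end{theorem}

Delays of at most $n$ do not appear in this bound, however they vary over time. Since $S(n)\le T\mu_\tau$, the longer delays cost $O(LD^2\mu_\tau/T)$ in total.

\begin{proof}[Proof Sketch]
Let $P_j=\sum_i\|\ab_{j,i}-\ab_{j,i-1}\|^2$ be the movement at level $j$, and write $\lambda_j$ for the weight at that level. The regret of the learner is at most $\frac12\sum_j\lambda_j(D^2-P_j)$. A Haar expansion bounds the correlation between errors and iterates by $\frac Nn\sum_j\nu(2^jn)(\sqrt{P_j}+D)$, so each level can pay for the errors at its own scale. The query $\y_k$ forecasts $\x_{k+1}$. As a result, gradients at $\y_k$ and at $\y_{k-1}$ can both serve in step $k$, in any proportion, at a total cost of $O(LP_0)$. Older gradients are handled by the slow movement of the queries, as in \citet{aviv}. See Appendix~\ref{app:upper}.
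\end{proof}

\subsection{Matching Lower Bounds}
\begin{theorem}\label{thm:minimax}
Fix any $L,D,T$ and $\omega$.
\begin{enumerate}
\item[(a)] If all delays are at most an integer $\tau<T$, the minimax excess loss is $\Theta(\Rate(\tau))$.
\item[(b)] If the only constraint on the delays is $\mu_\tau\le\mu$, where $0\le\mu\le T$, and if $\omega(1)\ge LD$, the minimax excess loss is $\Theta(LD^2\mu/T+\Rate(0))$.
\end{enumerate}
\end{theorem}

Thus, in this model, the dependence on the largest delay can be accelerated without timestamps, while the dependence on the average delay in general cannot.

\begin{proof}[Proof Sketch]
Write $\omega$, at dyadic points, as a nonnegative combination of the functions $\min\{m,2^jn\}$. The hard objective is a smoothed maximum of about $T/n$ linear functions. The $k$th of them has one component for each $j$, spread over the hidden directions $k+1,\dots,k+2^j$. The oracle splits each gradient into these components and delivers component $j$ late by $2^jn$ rounds. The resulting errors telescope, so they satisfy Assumption 3. The server learns only one direction every $n$ rounds, while all the components are aligned with one comparator, so their contributions to the loss add. For (b), the oracle occasionally returns the gradient at the first query, and hides this with errors whose partial sums are bounded. See Appendix~\ref{app:lower}.
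\end{proof}

\begin{remark}\label{rem:holder}
If Assumption 1 is replaced by $\|\nabla f(\x)-\nabla f(\y)\|\le M\|\x-\y\|^r$ with $r\in[0,1]$, then part (a) holds with $MD^{1+r}(n/T)^{(1+3r)/2}$ as the first term of \eqref{eq:rate}.
\end{remark}

\subsection{Fully Adaptive Algorithm}
The server cannot measure the errors, but it can measure the movement of its anchors. We therefore let the weight of each level grow with that movement. Given $\varepsilon>0$, set
\begin{equation}\label{eq:adaptive}
\lambda_{j,i}=\lambda\exp\Big(\frac1{2D^2}\sum_{i'=1}^{i-1}\|\ab_{j,i'}-\ab_{j,i'-1}\|^2\Big),\qquad\lambda=\frac{\varepsilon A_N}{(J+1)D^2}.
\end{equation}

\begin{theorem}\label{thm:adaptive}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] For all delays and all errors, Algorithm~\ref{alg} with the weights \eqref{eq:adaptive} has excess loss at most $\varepsilon+O\big(\hat\B\log(2+(J+1)\hat\B/\varepsilon)\big)$, where
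\[
\hat\B=\frac{LD^2(n^2+S(n))}{T^2}+\frac DT\sum_{j=0}^J\nu(2^jn).
\]
\item[(b)] For $T\ge512$ there is a deterministic algorithm, given only $\K,D,T$ and $\varepsilon$, with the following guarantee. For every delay sequence and every $\omega$ satisfying Assumption 3, its excess loss is at most
\[
\varepsilon+O\big(\B^*\log^5T\,\log(2+\B^*/\varepsilon)\big),\qquad \B^*=\min_{n\in[T]}\B(n).
\]
\end{enumerate}
\end{theorem}

A smaller $\varepsilon$ costs only a logarithm. Part (b) therefore attains both rates of Theorem~\ref{thm:minimax} up to logarithmic factors, without knowing $L$, $\omega$ or the delays.

\begin{proof}[Proof Sketch]
With \eqref{eq:adaptive}, the negative regret term of level $j$ is exponential in $P_j$, whereas the costs are at most linear in $P_j$. This gives (a). For (b), we run the algorithm for a dyadic grid of batch sizes, and merge the outputs by bisection along the segments between them. See Appendix~\ref{app:adaptive}.
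\end{proof}

\section{Multiscale Method for Strongly Convex Objectives}\label{sec:sc}
Now let $f$ also be $H$-strongly convex on $\K$, and put $\kappa=L/H$. In this section the problem parameters are known to the server.

\begin{theorem}\label{thm:sc}
Let Assumptions 1--3 hold, let the delays be at most an integer $\tau$, and let $T\ge900(1+\tau)\sqrt\kappa$. Given a point whose excess loss is at most a known $\Delta_0$, restarting Algorithm~\ref{alg} achieves excess loss
\[
\Delta_0\exp\left(-\Omega\Big(\frac{T}{(1+\tau)\sqrt\kappa}\Big)\right)+O\left(\frac{\I(T/\sqrt\kappa)^2}{HT}\right).
\]
If $\kappa\ge256$ and $\I(T/\sqrt\kappa)\le HD\sqrt T$, the minimax excess loss over this class is $\Omega(\I(T/\sqrt\kappa)^2/(HT))$, even without delays.
\end{theorem}

The exponent in the first term has the order of the lower bound of \citet{arjevani} for span methods. For $\omega(m)=\sigma\sqrt m$ the second term is $\Theta(\sigma^2\log^2(2\kappa)/(HT))$, so the price of losing unbiasedness is a factor $\log^2(2\kappa)$.

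\begin{proof}[Proof Sketch]
A phase of $O(\sqrt\kappa)$ steps divides the excess loss by $8$, up to a noise term. Halving the batch size multiplies that term by at most $4$. If the batch size doubles during the final phases, the noise terms are therefore dominated by the last one. The lower bound adds a quadratic to the functions of Theorem~\ref{thm:minimax}. See Appendix~\ref{app:sc}.
\end{proof}

\section{Examples}\label{sec:examples}
\paragraph{Error feedback.} Suppose that the sender rounds each vector with error at most $E$, and adds the residual to the next gradient. The errors telescope, so $\omega(m)=2E\min\{m,1\}$ is valid. For fixed $L,D,E$ and large $T$, the rate is
\[
\Theta\big(L^{1/5}D^{6/5}(E/T)^{4/5}\big),
\]
and delays up to order $T^{3/5}$ do not change it. The lower bound here concerns a server that knows only the bound $E$, and not the rounding rule.

\paragraph{Weakly correlated errors.} If $\sum_s|\E\ip{\xib_s}{\xib_t}|\le\sigma^2$ for every $t$, the mean square assumption holds with $\omega(m)=\sigma\sqrt m$. No mixing condition is needed. For fixed $L,D,\sigma$, the minimax rate for this $\omega$ is $\Theta(\sigma D\log T/\sqrt T)$, for all delays up to order $T^{3/4}$. This exceeds the rate for unbiased noise \citep{lan} by exactly one logarithm.

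\paragraph{Anonymous machines with different data.} Let $f=\sum_i\pi_if_i$, where $\pi$ is a probability vector, each $f_i$ is $L$-smooth, and $\|\nabla f_i-\nabla f\|\le\zeta$ on $\K$. In round $t$ an unidentified machine $i_t$ returns $\nabla f_{i_t}(\q_{t-\tau_t})$, with $\tau_t\le\tau$. The order is arbitrary, except that the imbalances $c_{t,i}=|\{s\le t:i_s=i\}|-t\pi_i$ satisfy $\sum_i|c_{t,i}|\le\Gamma$.

The map $\Psi_t=\sum_ic_{t,i}(\nabla f_i-\nabla f)$ is bounded by $\Gamma\zeta$ and is $2L\Gamma$-Lipschitz, and $\Psi_t-\Psi_{t-1}=\nabla f_{i_t}-\nabla f$. Hence, with $\q_0=\q_1$,
\[
\big\|\xib_t-\Psi_t(\q_t)+\Psi_{t-1}(\q_{t-1})\big\|\le2L\|\q_t-\q_{t-\tau_t}\|+2L\Gamma\|\q_t-\q_{t-1}\|.
\]
By \eqref{eq:slow} below, the queries of Algorithm~\ref{alg} travel a total distance of at most $6D\ln T$. Thus $\nu(m)\le2\Gamma\zeta\sqrt{T/m}+12LD(\Gamma+\tau)\ln T$, and Theorem~\ref{thm:adaptive}(a) applies with
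\[
\hat\B=O\left(\frac{LD^2n^2}{T^2}+\frac{\Gamma\zeta D}{\sqrt{nT}}+\frac{LD^2(\Gamma+\tau)\log^2(2T)}{T}\right).
\]
For fixed parameters and $n\approx T^{3/5}$, this is $O(T^{-4/5})$.

\section{Discussion}
Acceleration under delays needs neither timestamps nor unbiased errors. Cancellation over time windows is enough, and \eqref{eq:rate} gives the best rate that it allows.

Three questions remain. Our adaptive algorithm loses logarithmic factors, and we do not know whether some loss is unavoidable. For the average delay, we proved tightness only when $\omega(1)\ge LD$. Finally, the main lower bound uses high dimension and errors that react to the queries, so more structured errors, or a fixed dimension, may allow faster rates.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\bar\xib_k$ be the average error in step $k$, and put
\[
\delta_{j,i}=\|\ab_{j,i}-\ab_{j,i-1}\|,\qquad P_j=\sum_{i=1}^{N/2^j}\delta_{j,i}^2,\qquad h_j=\frac Nn\,\nu(2^jn).
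\]
The next three lemmas use only Assumptions 1 and 2. For later use, we allow the run to begin in the middle of a longer interaction, so that some gradients may come from earlier queries in $\K$.

\begin{lemma}[Regret]\label{lem:regret}
If $\lambda_{j,i}$ is nondecreasing in $i$, then
\[
\sum_kk\ip{\bar\g_k}{\w_k-\w^*}\le\sum_{j=0}^JR_j,\qquad R_j:=\frac12\lambda_{j,N/2^j}D^2-\frac12\sum_i\lambda_{j,i}\delta_{j,i}^2 .
\]
\end{lemma}
\begin{proof}
The optimality condition of the projection gives
\[
k\ip{\bar\g_k}{\w_k-\w^*}\le\sum_j2^{-j}\lambda_{j,i_j}\ip{\w_k-\ab_{j,i_j-1}}{\w^*-\w_k}.
\]
The map $\w\mapsto\ip{\w-\ab}{\w^*-\w}$ is concave. By Jensen's inequality, the level $j$ terms with $k\in W_{j,i}$ sum to at most
\[
\lambda_{j,i}\ip{\ab_{j,i}-\ab_{j,i-1}}{\w^*-\ab_{j,i}}=\frac{\lambda_{j,i}}2\left(\|\w^*-\ab_{j,i-1}\|^2-\|\w^*-\ab_{j,i}\|^2-\delta_{j,i}^2\right).
\]
Sum over $i$ by parts, using monotonicity of the weights and $\|\w^*-\ab_{j,i}\|\le D$.
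\end{proof}

\begin{lemma}[Errors]\label{lem:noise}
$\big|\sum_kk\ip{\bar\xib_k}{\w_k-\w^*}\big|\le\sum_{j=0}^Jh_j(\sqrt{P_j}+D)$.
\end{lemma}
\begin{proof}
Let $Z_{j,i}$ be the sum of $\bar\xib_k$ over $W_{j,i}$, so that $\sum_i\|Z_{j,i}\|^2\le(h_j/N)^2$. Let $\z_{j,i}$ be the mean of $k(\w_k-\w^*)$ over $W_{j,i}$, and let $Q_j=\sum_i\ip{Z_{j,i}}{\z_{j,i}}$. We must bound $|Q_0|$. We have $|Q_J|\le h_JD$, and for $j<J$,
\[
Q_j-Q_{j+1}=\frac12\sum_{i=1}^{N/2^{j+1}}\ip{Z_{j,2i}-Z_{j,2i-1}}{\z_{j,2i}-\z_{j,2i-1}}.
\]
Replace the factor $k$ by $(2i-1)2^j$ in both $\z_{j,2i}$ and $\z_{j,2i-1}$. This changes them by at most $D(2^j+1)/2$ and $D(2^j-1)/2$ respectively, so
\[
\|\z_{j,2i}-\z_{j,2i-1}\|\le N\delta_{j,2i}+2^jD.
\]
The $\ell_2$ norm of these numbers over $i$ is at most $N(\sqrt{P_j}+D)$. Cauchy--Schwarz gives $|Q_j-Q_{j+1}|\le h_j(\sqrt{P_j}+D)$, and we sum over $j$.
\end{proof}

\begin{lemma}[Conversion]\label{lem:conversion}
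\[
A_N(f(\x_N)-f(\w^*))\le\sum_kk\ip{\bar\g_k-\bar\xib_k}{\w_k-\w^*}+10LP_0+LD^2\Big(1+\frac{8S(n)}{n^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $B_f(\x,\y)=f(\x)-f(\y)-\ip{\nabla f(\y)}{\x-\y}$. This is convex in $\x$ and lies in $[0,\frac L2\|\x-\y\|^2]$. For $\y\in\K$ define
\begin{align*}
\Phi_k(\y)&=A_kf(\x_k)-A_{k-1}f(\x_{k-1})-kf(\w^*)-k\ip{\nabla f(\y)}{\w_k-\w^*}\\
&=A_kB_f(\x_k,\y)-A_{k-1}B_f(\x_{k-1},\y)-kB_f(\w^*,\y).
\end{align*}
The two expressions agree because $A_k\x_k-A_{k-1}\x_{k-1}=k\w_k$. Put $\db_k=\w_k-\w_{k-1}$ and $\db_0=0$, so that $P_0=\sum_k\|\db_k\|^2$. Fix a round $t$ of step $k$. We bound $\Phi_k(\q_{t-\tau_t})$ according to the age of the query.

\paragraph{The current query.} Let $\gamma=1-A_{k-1}/A_k$ and $\beta=1-A_{k-1}/A_{k+1}$. Then $\gamma\le\beta\le1$, $k\beta\le4$ and $\y_k=(1-\beta)\x_{k-1}+\beta\w_{k-1}$. With $\z=(1-\beta)\x_{k-1}+\beta\w_k\in\K$, we have $\x_k=(1-\gamma/\beta)\x_{k-1}+(\gamma/\beta)\z$. By convexity,
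\[
B_f(\x_k,\y_k)\le(1-\gamma)B_f(\x_{k-1},\y_k)+\frac\gamma\beta\cdot\frac L2\beta^2\|\db_k\|^2 .
\]
Multiplying by $A_k$ gives $\Phi_k(\y_k)\le2L\|\db_k\|^2$.

\paragraph{The previous query.} For $k\ge2$ we have $A_k(\x_k-\y_{k-1})=k\db_k+(2k-1)\db_{k-1}$. Therefore
\[
\Phi_k(\y_{k-1})\le\frac{L}{2A_k}\|k\db_k+(2k-1)\db_{k-1}\|^2\le5L\big(\|\db_k\|^2+\|\db_{k-1}\|^2\big).
\]

\paragraph{Older queries.} Smoothness gives $\Phi_k(\y)\le\Phi_k(\y_k)+kLD\|\y-\y_k\|$. For $1\le l\le k$, both $\y_l$ and $\y_k$ are convex combinations of points of $\K$ that put weight at least $A_{l-1}/A_{k+1}$ on $\x_{l-1}$. Hence
\begin{equation}\label{eq:slow}
\|\y_l-\y_k\|\le\Big(1-\frac{A_{l-1}}{A_{k+1}}\Big)D\le\frac{2(k-l+2)}{k+2}D .
\end{equation}
If the query was posted in step $l\le k-2$, then $\tau_t>(k-l-1)n\ge n$. The extra term is then at most $2(k-l+2)LD^2\le8LD^2\tau_t/n$. If the query precedes the run, the extra term is at most $kLD^2$. For $k\ge2$ we then have $\tau_t>(k-1)n\ge n$, so this is at most $2LD^2\tau_t/n$.

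In all cases,
\[
\Phi_k(\q_{t-\tau_t})\le5L\big(\|\db_k\|^2+\|\db_{k-1}\|^2\big)+LD^2\Big(\mathbf 1\{k=1\}+\frac{8\tau_t}n\mathbf 1\{\tau_t>n\}\Big).
\]
Average over the $n$ rounds of step $k$, and sum over $k$.
\end{proof}

\paragraph{Final Bound.} The three lemmas give
\begin{equation}\label{eq:master}
A_N(f(\x_N)-f(\w^*))\le LD^2\Big(1+\frac{8S(n)}{n^2}\Big)+10LP_0+\sum_{j=0}^J\Big(R_j+h_j(\sqrt{P_j}+D)\Big).
\end{equation}
Let $\bar h_j=\frac Nn\bar\nu(2^jn)$. The weights of the theorem are $\bar h_j/D+20L\cdot\mathbf 1\{j=0\}$. The part $20L$ cancels $10LP_0$ and costs $10LD^2$. If $\omega\equiv0$, nothing else remains in the sum. Otherwise level $j$ contributes
\[
\frac{\bar h_j}{2D}(D^2-P_j)+h_j(\sqrt{P_j}+D)\le D\Big(\frac{\bar h_j}2+\frac{h_j^2}{2\bar h_j}+h_j\Big).
\]
This is at most $2D\bar h_j$ when $h_j\le\bar h_j$, and the same holds in expectation when $\E h_j^2\le\bar h_j^2$. Using $A_N\ge N^2/2$,
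\begin{equation}\label{eq:tuned}
f(\x_N)-f(\w^*)\le\frac{22LD^2}{N^2}+\frac{16LD^2S(n)}{(nN)^2}+\frac{4D}{nN}\sum_{j=0}^J\bar\nu(2^jn).
\end{equation}
The theorem follows from $nN>T/2$ and \eqref{eq:dyadic}.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}
Both upper bounds follow from Theorem~\ref{thm:upper}, because $S(n)=0$ for $n>\tau$ in (a), and $S(n)\le T\mu$ in (b). The lower bounds rest on the following construction.

\begin{lemma}\label{lem:hard}
Let $n\in[T]$, $N=\lceil T/n\rceil$ and $0<s\le\I(n)/(72\sqrt n)$. Let $\K$ be the ball of radius $D/2$ centered at the origin of $\R^d$, with $d$ large enough. There is a random convex function $f$, which is $L$-smooth and $s$-Lipschitz, and an oracle for it without delays that satisfies Assumption 3, such that:
\begin{enumerate}
\item[(i)] $\min_{\|\x\|\le R}f(\x)\le-Rs/\sqrt{2N}$ for every $R\ge0$;
\item[(ii)] the output of any algorithm satisfies $f(\hat\x)\ge-4Ns^2/L$ with probability at least $1/2$.
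\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Splitting $\omega$.} Let $m_j=2^jn$ for $0\le j\le J=\lfloor\log_2(T/n)\rfloor$. Interpolate $\omega$ linearly at $0,m_0,\dots,m_J$, and continue with a constant. The result is concave, nondecreasing and at most $\omega$. It equals $\sum_jb_j\min\{m,m_j\}$, where $b_j\ge0$ is the drop in slope at $m_j$. By \eqref{eq:dyadic},
\[
\frac{\I(n)}3\le\sum_i\frac{\omega(m_i)}{\sqrt{m_i}}=\sum_jb_j\sqrt{m_j}\sum_i2^{-|i-j|/2}\le6\sqrt n\sum_jb_j2^{j/2}.
\]
We can therefore choose $c_j\in[0,b_j/4]$ with $\sum_jc_j2^{j/2}=s$. These numbers satisfy
\begin{equation}\label{eq:budget}
\sum_jc_j\min\{m,m_j\}\le\omega(m)/4\qquad\text{for all }m\ge0.
\end{equation}

\textbf{The function.} Note that $2^J\le N$. For $k\in[N]$, define vectors in $\R^{2N}$ by
\[
\vb_k^j=2^{-j/2}(\eb_{k+1}+\dots+\eb_{k+2^j}),\qquad\vb_k=\sum_jc_j\vb_k^j .
\]
Each $\vb^j_k$ is a unit vector. The entries of $\vb_k$ are nonnegative and sum to $s$, so $\|\vb_k\|\le s$. Let
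\[
F_0(\z)=\max_{k\in[N]}\Big\{\ip{\vb_k}{\z}-\frac{3ks^2}L\Big\},\qquad F(\z)=\min_{\z'}\Big\{F_0(\z')+\frac L2\|\z-\z'\|^2\Big\}.
\]
The Moreau envelope $F$ is convex, $L$-smooth and $s$-Lipschitz, and $F_0-s^2/(2L)\le F\le F_0$. The minimizer $\z'$ satisfies $\nabla F(\z)=L(\z-\z')\in\partial F_0(\z')$, so $\|\z-\z'\|\le s/L$. Let $U$ have uniformly random orthonormal columns $\ub_1,\dots,\ub_{2N}\in\R^d$, and set $f(\x)=F(U^\top\x)$. The point $-R\sum_i\ub_i/\sqrt{2N}$ proves (i).

Suppose that $\z$ is supported on the first $k\le N$ coordinates. For $l\ge k$ we have $\ip{\vb_l}{\z}=0$, and hence $|\ip{\vb_l}{\z'}|\le s^2/L$. At $\z'$, every piece $l>k$ of $F_0$ is thus strictly smaller than piece $k$. Consequently
\[
\nabla F(\z)=\sum_{l\le k}\pi_l(\z)\vb_l
\]
for a probability vector $\pi(\z)$. This vector is unique, since the $\vb_l$ are linearly independent.

\textbf{The oracle.} Let $k(t)=\lceil t/n\rceil$, and obtain $\z_t$ from $U^\top\q_t$ by setting the coordinates after $k(t)$ to zero. Define
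\[
\rb_t^j=c_j\,U\sum_{l\le k(t)}\pi_l(\z_t)\vb_l^j,\qquad \tilde\g_t=\sum_j\rb^j_{t-m_j},
\]
with $\rb_t^j=0$ for $t\le0$. Then $\|\rb_t^j\|\le c_j$ and $\sum_j\rb_t^j=U\nabla F(\z_t)$. Let $\delta=\min\{\omega(1)/(2TL),\,s/(2L)\}>0$, and call $\q_t$ \emph{typical} if $\|U^\top\q_t-\z_t\|\le\delta$. The oracle answers $\tilde\g_t$ as long as all queries have been typical. From the first other query on, it returns exact gradients.

Before that switch,
\[
\xib_t=\sum_j(\rb^j_{t-m_j}-\rb^j_t)+U\big(\nabla F(\z_t)-\nabla F(U^\top\q_t)\big).
\]
Over $m$ consecutive rounds, the $j$th difference telescopes to at most $2\min\{m,m_j\}$ vectors. By \eqref{eq:budget}, the errors sum to a vector of norm at most $\omega(m)/2+TL\delta\le\omega(m)$. The errors vanish after the switch and $\omega$ is nondecreasing, so Assumption 3 holds for every sequence of queries.

\textbf{What the algorithm learns.} Fix the random seed of the algorithm, and consider the auxiliary run in which the answer is always $\tilde\g_t$. Treat the output as $\q_{T+1}$, with $k(T+1)=N$. The vector $\rb^j_{t-m_j}$ is determined by $\q_{t-m_j}$ and the columns of index at most $k(t-m_j)+2^j=k(t)$. By induction, $\q_t$ is determined by $\ub_1,\dots,\ub_{k(t)}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence
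\[
\E\|U^\top\q_t-\z_t\|^2\le2ND^2/(d-N).
\]
Take $d\ge2N+4N(T+1)D^2/\delta^2$. By Markov's inequality and a union bound, all $T+1$ points are typical with probability at least $1/2$. On this event the auxiliary run is the true run, and
\[
f(\hat\x)\ge F_0(\z_{T+1})-\frac{s^2}{2L}-s\delta\ge-\frac{3Ns^2}L-\frac{s^2}L\ge-\frac{4Ns^2}{L}.\qedhere
\]
\end{proof}

\subsection{Bounded Delays}
Let $a(n)=LD^2n^2/T^2$ and $b(n)=D\,\I(n)/\sqrt T$. We combine three lower bounds on the ball.

\paragraph{The bound $\Omega(\min\{a(n),b(n)\})$ for each $n\in[T]$.} We may assume $\omega\not\equiv0$. Apply Lemma~\ref{lem:hard} with $R=D/2$ and $s=\min\{\I(n)/(72\sqrt n),\,LD/(24N^{3/2})\}$. With probability at least $1/2$, the excess loss is at least
\[
\frac{Ds}{2\sqrt{2N}}-\frac{4Ns^2}L\ge\frac{Ds}{6\sqrt N}.
\]
The claim follows from $N\le2T/n$.

\paragraph{The bound $\Omega(b(T))$.} Take $f(\x)=\pm\frac{\omega(T)}Tx_1$ with a random sign, and always answer zero. Assumption 3 holds because $m\omega(T)/T\le\omega(m)$ for $m\le T$. The expected excess loss is $D\omega(T)/(2T)\ge b(T)/2$.

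\paragraph{The bound $\Omega(a(\tau+1))$.} Use no errors, split time into intervals of $\tau+1$ rounds, and answer throughout each interval with the gradient at its first query. The algorithm can then be simulated with $N=\lceil T/(\tau+1)\rceil$ exact gradient queries. In high enough dimension, every randomized algorithm with $N$ such queries has expected excess loss $\Omega(\min\{GD/\sqrt N,LD^2/N^2\})$ on some convex, $G$-Lipschitz and $L$-smooth function. This is the optimization term of \citet[Theorem 1]{woodworth}, which is proved there with a deterministic function. Take $G=LD/(24N^{3/2})$.

\paragraph{Final Bound.} If $a(\tau+1)\ge b(\tau+1)$, then $\Rate(\tau)\le2a(\tau+1)$. If $a(T)\le b(T)$, then $\Rate(\tau)\le2b(T)$. Otherwise some $n$ with $\tau<n<T$ has $a(n)<b(n)$ and $a(n+1)\ge b(n+1)$. In that case $\Rate(\tau)\le2a(n+1)\le8\min\{a(n),b(n)\}$. This proves (a).\qed

\subsection{Bounded Average Delay}
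Part (a) gives $\Omega(\Rate(0))$, so it remains to prove $\Omega(LD^2\mu/T)$. Let $\K=[-R,R]$ with $R=D/2$, and put $G=LR/8$ and $\rho=G\mu/(2T)$. By symmetry, assume that $q_1\le0$ with probability at least $1/2$.

Let $f_\pm'$ be the function that interpolates linearly between $(0,-2G)$, $(R/4,-G)$ and $(R/2,\pm\rho)$, and is constant on either side of $[0,R/2]$. Both $f_+$ and $f_-$ are convex and $L$-smooth. A point $x\ge3R/4$ has excess loss at least $\rho R/4$ for $f_+$, and a point $x\le3R/4$ has at least that excess loss for $f_-$.

For $f_-$, the oracle is exact and has no delays. For $f_+$ it is exact if $q_1>0$, and otherwise it always answers $f_-'(q_t)$. We check that these answers are admissible. Let $X_t=\sum_{t'\le t}\xi_{t'}$.
\begin{itemize}
\item If $q_t>R/4$ and $X_{t-1}\le-2G$, set $\tau_t=t-1$. Then $\xi_t=f'_-(q_t)+2G\in[G,2G]$.
\item Otherwise set $\tau_t=0$. Then $\xi_t\in[-2\rho,0]$, and $\xi_t=0$ if $q_t\le R/4$.
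\end{itemize}
By induction $X_t\in[-3G,0]$, so Assumption 3 holds since $3G\le\omega(1)$. As $X_T\le0$, the first case occurs at most $2\rho T/G=\mu$ times, and so $\mu_\tau\le\mu$.

When $q_1\le0$, the algorithm gives the same output on both instances. Its expected excess loss on one of them is therefore at least $\rho R/16=\Omega(LD^2\mu/T)$.\qed

\subsection{Proof of Remark~\ref{rem:holder}}
Let $\rho=DN^{-3/2}$. As in \citet{devolder}, the H\"older condition gives
\[
B_f(\x,\y)\le M\rho^{r-1}\|\x-\y\|^2+M\rho^{1+r}.
\]
For $n>\tau$, only the first two cases of Lemma~\ref{lem:conversion} occur. They hold with $L=2M\rho^{r-1}$ and an extra term $A_kM\rho^{1+r}$. The first term of \eqref{eq:tuned} becomes $22LD^2/N^2+NM\rho^{1+r}=O(MD^{1+r}N^{-(1+3r)/2})$.

For the lower bounds, take $L=M\rho^{r-1}$. The nonlinear hard functions of part (a) are $L$-smooth and $(L\rho/2)$-Lipschitz, so their gradients have H\"older constant at most $L\rho^{1-r}=M$. The final case analysis is unchanged.\qed

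\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
\paragraph{Part (a).} Let $\bar P_j=P_j/D^2$ and $\Lambda_j=\lambda e^{\bar P_j/2}\ge\lambda_{j,N/2^j}$. Since $e^{x/2}-1\le2x/3$ on $[0,1]$,
\[
\Lambda_j-\lambda=\sum_i\lambda_{j,i}\big(e^{\delta_{j,i}^2/(2D^2)}-1\big)\le\frac2{3D^2}\sum_i\lambda_{j,i}\delta_{j,i}^2 .
\]
Hence $R_j\le D^2(\lambda-\Lambda_j/4)$. Put $c_j=h_j/(2D)+10L\cdot\mathbf 1\{j=0\}$. Using $\sqrt x\le(1+x)/2$, the right side of \eqref{eq:master} is at most
\[
LD^2\Big(1+\frac{8S(n)}{n^2}\Big)+\frac{3D}2\sum_jh_j+D^2\sum_j\Big(\lambda+c_j\bar P_j-\frac\lambda4e^{\bar P_j/2}\Big).
\]
The first two terms are $O(A_N\hat\B)$, and $(J+1)\lambda D^2=\varepsilon A_N$. For all $x\ge0$ we have $c_jx-\frac\lambda4e^{x/2}\le2c_j\ln(1+8c_j/\lambda)$. Finally, $D^2\sum_jc_j\le80A_N\hat\B$, which also gives $8c_j/\lambda\le640(J+1)\hat\B/\varepsilon$. Dividing by $A_N$ proves (a).

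\paragraph{Part (b).} Let $\ell=\lceil\log_2T\rceil$, and let $m$ be the largest power of two with $m\le T/(5\ell^2)$. Then $m\ge1$ and $T/m\le10\ell^2$. For each batch size $1,2,4,\dots,m$, run the algorithm of part (a) for $m$ rounds. This produces at most $\ell$ candidates.

Let $n$ attain $\B^*$. Since $\I(n)\ge\omega(T)/(2\sqrt T)$, we have
\begin{equation}\label{eq:overhead}
\frac{LD^2(n^2+S(n))}{m^2}+\frac{D\,\I(n)}{\sqrt m}+\frac{D\,\omega(m)}m=O(\ell^4\B^*).
\end{equation}
If $n\le m$, consider the run whose batch size lies in $[n,2n)$. If $n>m$, consider the run with batch size $m$, whose delays sum to at most $S(n)+mn\le S(n)+n^2$. In either case, \eqref{eq:dyadic} and \eqref{eq:overhead} show that this run has $\hat\B=O(\ell^4\B^*)$. By part (a), its output meets the claimed bound.

\paragraph{Merging two points.} Given $\x,\x'\in\K$, let $\phi(u)=f(\x+u(\x'-\x))$ for $u\in[0,1]$. To estimate $\phi'(u)$, post the corresponding point for $2m$ rounds, average the last $m$ answers, and take the inner product with $\x'-\x$. Any of these $m$ answers that comes from an earlier query has delay larger than $m$. The fraction of such answers is at most $\min\{1,S(m)/m^2\}\le(n^2+S(n))/m^2$. By \eqref{eq:overhead}, every estimate has error at most some $\delta=O(\ell^4\B^*)$.

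Start from $[a,b]=[0,1]$ and bisect $2\ell$ times. Move $b$ to the midpoint if the estimate there is nonnegative, and move $a$ otherwise. Throughout, either $a=0$ or $\phi'(a)\le\delta$, and either $b=1$ or $\phi'(b)\ge-\delta$. At the end $b-a\le T^{-2}$. Put $\delta'=\delta+LD^2/T^2$, and recall that $\phi'$ is $LD^2$-Lipschitz.
\begin{itemize}
\item If $a=0$, then $b<1$ and $\phi'(0)\ge-\delta'$. Return $u=0$.
\item If $a>0$, then $\phi'(b)\le\delta'$, and either $b=1$ or $\phi'(b)\ge-\delta'$. Return $u=b$.
\end{itemize}
In both cases convexity gives $\phi(u)\le\min\{f(\x),f(\x')\}+\delta'$.

Merging the candidates one at a time loses at most $\ell\delta'=O(\ell^5\B^*)$ relative to the best of them. The total number of rounds is at most $\ell m+4\ell^2m\le T$.\qed

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}
\paragraph{One phase.} Let $N=2^J$ be the smallest power of two with $N^2\ge2816\kappa$, so that $N\le107\sqrt\kappa$. Suppose that $\x$ has excess loss at most $\Delta$. By strong convexity, $\w^*$ lies in the set $\K'$ of points of $\K$ within distance $R=\sqrt{2\Delta/H}$ of $\x$.

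A phase with batch size $n>\tau$ first posts $\x$ for $n$ rounds. It then runs the algorithm of Theorem~\ref{thm:upper} on $\K'$, with diameter $2R$ and horizon $nN$. All gradients received in this run were computed in $\K'$. Put
\[
\psi(n)=\frac1{n\sqrt N}\sum_{j=0}^J2^{-j/2}\omega(2^jn).
\]
By \eqref{eq:tuned} and Young's inequality, the new excess loss is at most
\[
\frac{176\kappa}{N^2}\Delta+8\sqrt{\frac{2\Delta}H}\,\psi(n)\le\frac\Delta8+\frac{512\,\psi(n)^2}H .
\]
We use the right side as the next value of $\Delta$. The phase takes at most $2nN$ rounds.

\paragraph{Final Bound.} Let $n_0=\tau+1$, so that $T\ge8n_0N$. Run $Q=\lfloor T/(4n_0N)\rfloor\ge2$ phases with batch size $n_0$. Then run one phase for each batch size $2n_0,4n_0,\dots$ that is at most $T/(8N)$. Each of these two parts takes at most $T/2$ rounds. The last batch size $n_*$ lies in $(T/(16N),\,T/(8N)]$.

Monotonicity of $\omega$ gives $\psi(n)\le2\psi(2n)$. The phase that is $i$ places before the last one therefore has $\psi^2\le4^i\psi(n_*)^2$. Unrolling the recursion bounds the excess loss by
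\[
8^{-Q}\Delta_0+1024\,\psi(n_*)^2/H.
\]
By \eqref{eq:dyadic}, $\psi(n_*)\le8\,\I(n_*)/\sqrt T=O(\I(T/\sqrt\kappa)/\sqrt T)$. This proves the upper bound.

\paragraph{Lower bound.} We may assume $\omega\not\equiv0$. Apply Lemma~\ref{lem:hard} with smoothness $L/2$, $n=\lceil16T/\sqrt\kappa\rceil\le T$ and $s=\I(n)/(72\sqrt n)$. Now $N=\lceil T/n\rceil\le\sqrt\kappa/8$. The function $\tilde f=f+\frac H2\|\cdot\|^2$ is $L$-smooth and $H$-strongly convex. Adding $H\q_t$ to each answer gives an oracle for $\tilde f$ and reveals nothing new.

Take $R=s/(H\sqrt{2N})$, which is at most $D/2$ by the hypothesis on $\I$. Part (i) of the lemma gives $\min_\K\tilde f\le-s^2/(4HN)$. Part (ii) gives $\tilde f(\hat\x)\ge-8Ns^2/L\ge-s^2/(8HN)$ with probability at least $1/2$. The expected excess loss is thus $\Omega(\I(n)^2/(HT))$. Since $n\le17T/\sqrt\kappa$, \eqref{eq:dyadic} gives $\I(n)=\Omega(\I(T/\sqrt\kappa))$.\qed

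\section{Proof of Theorem~\ref{thm:nag}}\label{app:nag}
Identify $\R^2$ with $\mathbb C$, and put $N=\lfloor T/n\rfloor$ and $s=\eta N^2$.

\paragraph{Slow progress.} Take $f(x)=\frac a2|x-1|^2$ with $a=\min\{1,1/(4s)\}$, and use no errors. By induction, $|x_k-x_{k-1}|\le2a\eta k$ and $|x_k|,|y_k|\le a\eta k(k+1)\le1/2$ for $k\le N$. The excess loss is at least $a/8$. This proves the theorem when $s<1$, so assume $s\ge1$.

\paragraph{Resonance.} Let $\theta=s^{1/4}/N$, $z=e^{\mathrm i\theta}$ and $\vartheta=2-z-\bar z$. Since $s\le N^2$, we have $N\theta^2\le1$, and hence $\vartheta\in[\theta^2/2,\theta^2]$. Take $f(x)=\frac{\vartheta}{2\eta}|x|^2$, whose smoothness is at most $s^{-1/2}\le1$.

We force the trajectory $x_k=c\,k(k+1)z^k$, which has $x_0=x_{-1}=0$. To do so, give every round of step $k$ the error $\bar\xi_k$ defined by $-\eta\bar\xi_k=x_k-y_k+\vartheta y_k$. Substitution shows that $-\eta\bar\xi_k=c\,z^{k-1}b_k$, where
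\[
b_k=2z+2(k-1)(z-\bar z)+\frac{k-1}{k+1}\big(3+\vartheta(k-2)\big)\big(2+(k-2)(1-\bar z)\big).
\]
The first two factors of the last term are monotone and bounded on $[N]$. The remaining expressions are affine in $k$ and are $O(N\theta)$, since $N\theta\ge1$. So both $\max_k|b_k|$ and the total variation of $(b_k)$ are $O(s^{1/4})$.

Sums of $z^{\lceil t/n\rceil}$ over at most $m$ consecutive rounds are $O(\min\{m,n/\theta\})$, and $n/\theta\le Ts^{-1/4}$. By summation by parts, the errors in a window of $m$ rounds sum to
\[
O\Big(\frac c\eta\,s^{1/4}\min\{m,Ts^{-1/4}\}\Big)=O\Big(\frac c\eta\,s^{1/4}(Ts^{-1/4})^{1-p}m^p\Big).
\]
Assumption 3 therefore holds for $c=c_0\,\eta s^{-1/4}(s^{1/4}/T)^{1-p}$, where $c_0>0$ is a small universal constant. The excess loss is
\[
\frac\vartheta{2\eta}|x_N|^2\ge\frac{(cN^2)^2}{4\sqrt s}=\Omega\big(s^{(3-p)/2}T^{2p-2}\big).
\]
The larger of this and $\Omega(1/s)$ is $\Omega(T^{-(4-4p)/(5-p)})$.\qed

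\end{document}
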